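\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bbm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbbm{1}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bchi}{\boldsymbol{\chi}}
\newcommand{\bDelta}{\boldsymbol{\Delta}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Query-Optimal Shapley Value Estimation via Residual Clipping}
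\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Shapley values of an $n$-player game solve a least squares problem with exponentially many rows. Musco and Witter showed that their Leverage SHAP algorithm solves this problem to relative error $\epsilon$, with probability $1-\delta$, from $O(n\log(n/\delta)+n/(\epsilon\delta))$ evaluations of the game. We determine the optimal dependence on all three parameters. We give a non-adaptive algorithm, \emph{Clipped SHAP}, that achieves the same guarantee from
\[
m=O\left(\frac{n+\log(1/\delta)\cdot\log(1/\epsilon)\cdot\log\log\min\{n,1/\epsilon\}}{\epsilon}\right)
\]
evaluations and $O(mn\log n)$ additional time. We prove a matching lower bound, including the iterated logarithm, for all adaptive algorithms. It holds whenever $\epsilon$ and $\delta$ are below absolute constants and $\log(1/\delta)/\epsilon\le 2^{\sqrt n}$. Finally, we show that Leverage SHAP itself needs only $O(n/(\epsilon\delta))$ evaluations, but that no estimator restricted to its samples is optimal at high confidence.
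\end{abstract}

\section{Introduction}

A common way to explain a machine learning model is to divide the credit for a prediction among the input features, or the credit for its accuracy among the training examples. The standard rule for this division comes from cooperative game theory \citep{shapley,lundberg}. Given a \emph{value function} $v:2^{[n]}\to\R$ on coalitions of $n$ players, player $i$ receives the Shapley value
\begin{align*}
\phi_i=\frac1n\sum_{S\subseteq[n]\setminus\{i\}}\binom{n-1}{|S|}^{-1}\big(v(S\cup\{i\})-v(S)\big).
\end{align*}
One evaluation of $v$ may require running, or even retraining, a model. We ask how many evaluations are needed to estimate $\bphi=(\phi_1,\dots,\phi_n)$ when $v$ is an arbitrary black box.

\subsection{Relative Error Shapley Value Estimation}

Let $w(s)=\big(\binom ns s(n-s)\big)^{-1}$ and let $\mathbf z_S\in\{0,1\}^n$ be the indicator vector of $S$. For every $S$ with $0<|S|<n$, give the matrix $\mathbf Z$ a row $\sqrt{w(|S|)}\,\mathbf z_S^\top$ and the vector $\mathbf y$ an entry $\sqrt{w(|S|)}\,(v(S)-v(\emptyset))$. By a theorem of \citet{charnes},
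\begin{align}\label{eq:regression}
\bphi=\argmin_{\bx:\,\langle\bx,\one\rangle=v([n])-v(\emptyset)}\|\mathbf Z\bx-\mathbf y\|^2 .
\end{align}
We call an estimate $\tilde\bphi$ \emph{$\epsilon$-accurate} if
\begin{align}\label{eq:goal}
\langle\tilde\bphi,\one\rangle=v([n])-v(\emptyset)
\qquad\text{and}\qquad
\|\mathbf Z\tilde\bphi-\mathbf y\|^2\le(1+\epsilon)\|\mathbf Z\bphi-\mathbf y\|^2 .
\end{align}
An \emph{$(\epsilon,\delta)$-estimator} is a randomized algorithm that, for every $v$, returns an $\epsilon$-accurate estimate with probability at least $1-\delta$. This guarantee assumes no bound on $v$, and it ties the error to the distance from $v$ to the additive games.

Kernel SHAP \citep{lundberg} solves Equation~\ref{eq:regression} on a sample of rows. \citet{mw} computed the leverage scores of the problem and found that they give the same total weight to every coalition size. Their main theorem states that the resulting algorithm, Leverage SHAP, is an $(\epsilon,\delta)$-estimator with $m=O(n\log(n/\delta)+n/(\epsilon\delta))$ expected evaluations and $O(mn^2)$ additional time.

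Two generic improvements are available. The active regression method of \citet{chenprice} needs $O(n/\epsilon)$ rows for constant $\delta$, although Musco and Witter point out that an efficient implementation on a matrix as tall as $\mathbf Z$ is not apparent. Also, one can run any estimator $O(\log(1/\delta))$ times and select a median of the outputs. Together these give $O(n\log(1/\delta)/\epsilon)$ evaluations if running time is ignored. This is the best previous bound for Equation~\ref{eq:goal} that we know of.

\subsection{Our Contributions}

We show that the dimension and the confidence can be paid for separately, and we find the price of each. Throughout, let
\begin{align*}
\Lambda=\ln(2/\epsilon)\cdot\ln\ln\big(4\min\{n,1/\epsilon\}\big).
\end{align*}

\begin{theorem}\label{thm:main}
For all $n\ge2$, $\epsilon\in(0,1]$ and $\delta\in(0,1/2]$, Clipped SHAP (Algorithm~\ref{alg}) is an $(\epsilon,\delta)$-estimator. It chooses its coalitions non-adaptively, always makes at most
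\[
m=O\left(\frac{n+\min\{n,\Lambda\}\log(1/\delta)}{\epsilon}\right)
\]
evaluations of $v$, and uses $O(mn\log n)$ additional arithmetic operations.
\end{theorem}

For example, when $\epsilon$ is constant, $O(n)$ evaluations give failure probability $e^{-n}$. The previous bound for this task is $O(n^2)$. Table~\ref{tab} gives the general comparison. Our second result shows that every factor in the new bound is needed.

\begin{theorem}\label{thm:lower}
There is an absolute constant $\epsilon_0>0$ with the following property. Suppose that $\epsilon\le\epsilon_0$, $\delta\le1/16$ and $\ln(1/\delta)/\epsilon\le2^{\sqrt n}$. If an $(\epsilon,\delta)$-estimator, possibly adaptive, makes at most $m$ evaluations in expectation on every value function, then
\[
m=\Omega\left(\frac{n+\Lambda\log(1/\delta)}{\epsilon}\right).
\]
\end{theorem}

Some restriction on the parameters is unavoidable, because $2^n$ evaluations determine $\bphi$. For large $n$, ours allows $1/\epsilon$ and $\log(1/\delta)$ to be any polynomials in $n$.

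We also sharpen the analysis of Leverage SHAP. The $n\log n$ term can be removed without changing the algorithm (Theorem~\ref{thm:leverage}). On the other hand, for $\epsilon\ge n^{-1/2}$, any estimator that uses its samples needs $\Omega(\log(1/\delta)/\epsilon^2)$ of them (Corollary~\ref{cor:uniform}). Theorem~\ref{thm:main} therefore requires a different distribution over coalition sizes.

\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
Method & Evaluations $m$ & Additional time\\
\midrule
Leverage SHAP \citep{mw} & $O(n\log(n/\delta)+n/(\epsilon\delta))$ & $O(mn^2)$\\
\citet{chenprice} with repetition & $O(n\log(1/\delta)/\epsilon)$ & exponential if run directly\\
\midrule
Leverage SHAP (Theorem~\ref{thm:leverage}) & $O(n/(\epsilon\delta))$ & $O(mn^2)$\\
Clipped SHAP (Theorem~\ref{thm:main}) & $O((n+\Lambda\log(1/\delta))/\epsilon)$ & $O(mn\log n)$\\
Any estimator (Theorem~\ref{thm:lower}) & $\Omega((n+\Lambda\log(1/\delta))/\epsilon)$ & \\
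\bottomrule
\end{tabular}
\caption{The cost of achieving Equation~\ref{eq:goal} with probability $1-\delta$.}
\label{tab}
\end{table}

\subsection{Related Work}

\paragraph{Shapley Value Estimation.}
\citet{chen} analyze a family of sampling distributions that includes those of Kernel SHAP and Leverage SHAP. Their bounds adapt to the residual, and in the worst case they have the same order for Equation~\ref{eq:goal} as the bound of \citet{mw}. \citet{wlm} fit a surrogate game and correct it with a Monte Carlo estimate. They use $O(n/(\epsilon\delta))$ samples, with error measured against the residual of whichever surrogate was fitted. We borrow this fit-then-correct structure. \citet{liu} study the leading term in the mean squared error of such estimators.

For games with $|v|\le1$, \citet{adalina} obtain absolute $\ell_2$ error $t$ from $O(n\log(1/\delta)/t^2)$ evaluations. That guarantee is incomparable to Equation~\ref{eq:goal}. \citet{uribarri} prove query lower bounds for \emph{exact} computation on games of bounded interaction order. Their bounds do not concern approximation.

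\paragraph{Active and Robust Regression.}
\citet{chenprice} prove an $\Omega(n/\epsilon)$ lower bound for a design of their own choosing. The first term in Theorem~\ref{thm:lower} is the analogue for the fixed matrix $\mathbf Z$, and it follows from a standard Gaussian prior argument. The main new content of that theorem is the second term.

Our algorithm uses two tools from robust statistics: repeatedly discarding large residuals, as in \citet{bhatia}, and clipping at a quantile of an independent sample, as in the trimmed mean described by \citet{lm}. The general sub-Gaussian mean estimators surveyed in the latter paper do not give Theorem~\ref{thm:main} directly. Their confidence term scales with the largest eigenvalue of the covariance, which in our problem can be as large as its trace. The proof of Theorem~\ref{thm:leverage} follows the small-ball approach of \citet{km}.

\section{Background and Notation}

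\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. Let $d=n-1$, let $V$ be the $d$-dimensional space orthogonal to $\one$, and let $\bP$ be the orthogonal projection onto $V$. The complement of $S$ is $\bar S$ and its size is $s$. Sizes range over $1,\dots,n-1$, and $\E_s$ is the expectation over a uniformly random set of size $s$. Define
\[
\bx_S=\mathbf z_S-\frac sn\one,\qquad
a_s=\frac{n}{s(n-s)},\qquad
\bX_S=\sqrt{da_s}\,\bx_S,\qquad
\|f\|_w^2=\sum_s a_s\E_s[f(S)^2].
\]
The \emph{central sizes} are $\mathcal C=\{s:n/4\le s\le3n/4\}$. Note that $|\mathcal C|\ge\lfloor n/2\rfloor\ge d/2$. For $j\ge1$, the $j$th \emph{band} of sizes is $I_j=\{s:2^{-j-1}n<s\le2^{-j}n\}$.

\paragraph{Preliminaries.}
We eliminate the constraint as in \citet{mw} and \citet{chen}. Let $\alpha=(v([n])-v(\emptyset))/n$ and $\btheta=\bphi-\alpha\one\in V$. For $\bbeta\in V$, put
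\[
g(S)=v(S)-v(\emptyset)-\alpha s,\qquad
r_{\bbeta}(S)=g(S)-\langle\bx_S,\bbeta\rangle,\qquad
\sigma=\|r_{\btheta}\|_w .
\]
The next lemma restates identities from those papers in our notation.

\begin{lemma}[Regression Identities]\label{lem:id}
We have $\|\bx_S\|^2=1/a_s$ and $a_s\E_s[\bx_S\bx_S^\top]=\bP/d$. For every $\bbeta\in V$,
\begin{align}
\btheta-\bbeta&=\sum_s a_s\E_s[\bx_S\,r_{\bbeta}(S)],\label{eq:linear}\\
n\|\mathbf Z(\bbeta+\alpha\one)-\mathbf y\|^2&=\|r_{\bbeta}\|_w^2=\sigma^2+\|\bbeta-\btheta\|^2.\label{eq:pyth}
\end{align}
In particular, $\bbeta+\alpha\one$ is $\epsilon$-accurate if and only if $\|\bbeta-\btheta\|^2\le\epsilon\sigma^2$.
\end{lemma}

\begin{proof}
Direct calculation gives $\|\bx_S\|^2=s(n-s)/n$. The matrix $\E_s[\bx_S\bx_S^\top]$ is invariant under permutations of the players and annihilates $\one$. It is therefore a multiple of $\bP$, and the trace determines the multiple. The first equality in Equation~\ref{eq:pyth} follows from $n\binom ns w(s)=a_s$. Writing $\mathbf t=\sum_sa_s\E_s[\bx_Sg(S)]$ and expanding the square gives $\|r_{\bbeta}\|_w^2=\|g\|_w^2-2\langle\bbeta,\mathbf t\rangle+\|\bbeta\|^2$. By Equation~\ref{eq:regression} the minimizer is $\btheta$. So $\btheta=\mathbf t$, and the remaining identities follow.
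\end{proof}

We use two standard forms of the Chernoff bound.

\begin{fact}[Chernoff]\label{fact:chernoff}
Let $U$ be a sum of independent $[0,1]$-valued random variables with $\E U=\mu$. Then $\Pr(U\ge3\ell)\le e^{-\ell}$ for every $\ell\ge\mu$, and $\Pr(U\le\mu/2)\le e^{-\mu/8}$.
\end{fact}

\section{Clipped SHAP}

The algorithm first finds a \emph{pilot} $\bbeta$ with $\|r_{\bbeta}\|_w=O(\sigma)$. It then estimates the correction in Equation~\ref{eq:linear} by sampling. All that we know about $r_{\bbeta}$ is a second moment bound, so we clip its largest sampled values. The cost of clipping depends on how strongly a rare family of vectors $\bx_S$ can align with a single direction, which in turn depends on their size.

\subsection{Tail Bounds by Coalition Size}

Let $h_s=\ln(n/\min\{s,n-s\})$, so that $h_s\ge\ln2$.

\begin{lemma}\label{lem:tail}
If $\|\bu\|\le1$, then $\E_s\exp\big(h_s\langle\bx_S,\bu\rangle^2/4\big)\le\sqrt2$.
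\end{lemma}

\begin{proof}
Since $\bx_{\bar S}=-\bx_S$, we may assume $p=s/n\le1/2$. Each coordinate $z_i$ of $\mathbf z_S$ is Bernoulli with mean $p$. The Kearns--Saul inequality \citep{ks,bk} states that $\E e^{t(z_i-p)}\le e^{\kappa t^2/4}$ for all real $t$, where $\kappa=(1-2p)/\ln((1-p)/p)$, with $\kappa=1/2$ at $p=1/2$. Observe that
\[
\kappa=\int_0^1p^y(1-p)^{1-y}\,dy\le\int_0^1p^y\,dy\le1/h_s .
\]
The $z_i$ are negatively associated \citep{jp}. Hence $\E\prod_if_i(z_i)\le\prod_i\E f_i(z_i)$ for nonnegative $f_i$ that are all nondecreasing or all nonincreasing. Separating the positive and negative coordinates of $\bu$ by Cauchy--Schwarz, we get
\[
\E_s e^{t\langle\bx_S,\bu\rangle}\le\Big(\prod_i\E e^{2tu_i(z_i-p)}\Big)^{1/2}\le e^{t^2/(2h_s)} .
\]
Substitute $t=G\sqrt{h_s/2}$ and average over a standard Gaussian $G$. The left side becomes the expectation in the lemma, and the right side becomes $\E e^{G^2/4}=\sqrt2$.
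\end{proof}

Central sizes satisfy $da_s\le16/3$. Since $1/6\le(\ln2)/4$, the lemma gives
\begin{align}\label{eq:central}
\E_s\exp\big(\langle\bX_S,\bu\rangle^2/32\big)\le\sqrt2\qquad\text{for } s\in\mathcal C \text{ and } \|\bu\|\le1 .
\end{align}

\subsection{Our Algorithm}

Let $C_0$ be a sufficiently large absolute integer constant and let $C_1=2+3\sqrt{6C_0}$. Set
\[
L=\lceil\ln(8/\delta)\rceil,\qquad k=3(n+L),\qquad N=C_0k,\qquad
\eta=\frac{\epsilon}{(13C_1)^2},\qquad\Gamma=64\ln(1/\eta).
\]
The correction stage uses only the sizes $\mathcal R=\{s:\min\{s,n-s\}>\eta n\}$. The number of samples allotted to size $s\in\mathcal R$ is
\begin{align}\label{eq:alloc}
m_s=\left\lceil\frac1\eta+\frac L\eta\min\Big\{1,\frac{\Gamma a_s}{h_s}\Big\}\right\rceil .
\end{align}
The first term is the same for all sizes, as in Leverage SHAP. Below its cap, the second term is proportional to the total Kernel SHAP weight $a_s$ of the size, divided by $h_s$.

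\begin{algorithm}[t]
\caption{Clipped SHAP}\label{alg}
\begin{algorithmic}[1]
\Require number of players $n$, value function $v$, accuracy $\epsilon$, failure probability $\delta$
\Ensure estimated Shapley values $\tilde\bphi$
\State Evaluate $v(\emptyset)$ and $v([n])$, and set $\bbeta\gets\bP\,(g(\{1\}),\dots,g(\{n\}))^\top$ \Comment{Pilot stage}
\State Draw $N$ independent sets $T_i$, each uniform given a uniformly random size in $\mathcal C$
\For{$\lceil\log_2n\rceil$ rounds}
\State $e_i\gets\sqrt{da_{|T_i|}}\;r_{\bbeta}(T_i)$ for $i\in[N]$
\State $K\gets$ the indices of the $k$ largest values $|e_i|$
\State $\bbeta\gets\bbeta+\frac1N\sum_{i\notin K}e_i\bX_{T_i}$
\EndFor
\State For each $s\in\mathcal R$, draw $m_s$ independent uniform sets of size $s$ \Comment{Correction stage}\label{line:draw}
\State For the $i$th set $S_i$, of size $s$, put $\bxi_i\gets\sqrt{a_s/m_s}\,\bx_{S_i}$ and $\rho_i\gets\sqrt{a_s/m_s}\;r_{\bbeta}(S_i)$\label{line:scale}
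\State Repeat Lines \ref{line:draw} and \ref{line:scale} with fresh sets to obtain a second list $(\rho_i')$
\State $\tau\gets$ the $3L$-th largest value $|\rho'_i|$, or $0$ if the list is shorter than $3L$
\State $\psi_i\gets\max\{-\tau,\min\{\rho_i,\tau\}\}$ for every $i$
\State \Return $\tilde\bphi\gets\alpha\one+\bbeta+\sum_i\psi_i\bxi_i$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} gives the full procedure. All rounds of the pilot share one sample, and no sampling step depends on $v$. The evaluations can thus be made in a single batch.

\section{Theoretical Guarantees}

We prove Theorem~\ref{thm:main} in Appendix~\ref{app:upper}. The singletons alone give error at most $\sqrt n\,\sigma$, and each round of the pilot halves the error up to an additive $O(\sigma)$. In the correction stage, the first term of Equation~\ref{eq:alloc} makes every $\bxi_i$ short. The second term ensures that, in any fixed direction, only about $L$ of the $\bxi_i$ have a projection larger than $\sqrt{\eta/L}$. This bounds the bias from clipping. It also bounds the fluctuation, because the norm of a martingale grows mainly through increments along its current direction. No union bound over directions is needed in this stage.

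The guarantee translates to $\ell_2$ error as in \citet{mw}. It also combines with paired sampling, which amounts to replacing $v$ by its odd part \citep{odd,adalina}.

\begin{corollary}
With probability $1-\delta$, Clipped SHAP satisfies $\|\tilde\bphi-\bphi\|^2\le\epsilon\sigma^2$. If it is run on the game $(v(S)-v(\bar S))/2$, at twice the cost, then $\sigma$ can be replaced by the $w$-norm of $(r_{\btheta}(S)-r_{\btheta}(\bar S))/2$, which is at most $\sigma$.
\end{corollary}

\begin{proof}
The first claim combines Theorem~\ref{thm:main} and Lemma~\ref{lem:id}. Passing to the odd part preserves $\alpha$ and replaces $g(S)$ by $(g(S)-g(\bar S))/2$. Since $\bx_{\bar S}=-\bx_S$ and $a_{n-s}=a_s$, Equation~\ref{eq:linear} shows that $\btheta$ is unchanged. The optimal residual therefore becomes the odd part of $r_{\btheta}$, whose norm is at most $\sigma$ by the triangle inequality.
\end{proof}

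We prove Theorem~\ref{thm:lower} in Appendix~\ref{app:lower}. The hard games for the confidence term take values in $\{0,1\}$. Each is supported on a sparse random family of coalitions from one band $I_j$, all of which contain a hidden set of about $\log(1/\epsilon)/j$ players. Distinguishing such a game from the zero game takes $\Omega(\log(1/\delta)\log(1/\epsilon)/(j\epsilon))$ evaluations in that band. On the zero game an estimator must pay this cost for every band, and the harmonic sum over $j$ produces the iterated logarithm.

The last two results concern Algorithm 1 of \citet{mw}, with its paired sampling without replacement. They are proved in Appendix~\ref{app:leverage}.

\begin{theorem}\label{thm:leverage}
There is an absolute constant $C$ such that, for all $\epsilon,\delta\in(0,1]$, Leverage SHAP with budget $m\ge Cn/(\epsilon\delta)$ is an $(\epsilon,\delta)$-estimator.
\end{theorem}

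\begin{corollary}\label{cor:uniform}
Assume the hypotheses of Theorem~\ref{thm:lower}, and assume $\epsilon\ge n^{-1/2}$. If an $(\epsilon,\delta)$-estimator evaluates only the coalitions sampled by Leverage SHAP with budget $m$, then $m=\Omega(\log(1/\delta)/\epsilon^2)$.
\end{corollary}

At $\epsilon=n^{-1/2}$ and $\delta=e^{-n}$, for instance, leverage score sampling requires $\Omega(n^2)$ evaluations, while Clipped SHAP uses $O(n^{3/2}\log n\log\log n)$.

\section{Conclusion}

We have determined, up to a constant factor, how many evaluations are needed for relative error Shapley value estimation in the range of Theorem~\ref{thm:lower}. Adaptivity does not help in this range. Leverage score sampling is optimal for constant failure probability, while high confidence calls for more weight on small and large coalitions. Our results are theoretical: the constants in Algorithm~\ref{alg} are large, and we have not evaluated it experimentally. Practical choices of these constants remain open, as does the exact complexity when the budget approaches $2^n$.

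\appendix

\section{Proof of the Upper Bound}\label{app:upper}

We prove one lemma about the pilot and three about the correction, and then combine them.

\begin{lemma}[Pilot]\label{lem:pilot}
With probability at least $1-4e^{-L}$, the pilot stage ends with $\|r_{\bbeta}\|_w\le C_1\sigma$.
\end{lemma}

The proof uses the following consequence of Theorem 4.6.1 in \citet{vershynin}.

\begin{fact}[Covariance Estimation]\label{fact:cov}
Let $\bX_1,\dots,\bX_N$ be independent mean-zero vectors in $\R^d$ with identity covariance, and suppose $\E\exp(\langle\bX_i,\bu\rangle^2/32)\le2$ for all unit $\bu$. If $N\ge C(d+L)$ for a suitable absolute constant $C$, then $\|\frac1N\sum_i\bX_i\bX_i^\top-\mathbf I\|\le1/6$ with probability at least $1-2e^{-L}$.
\end{fact}

\begin{proof}[Proof of Lemma~\ref{lem:pilot}]
Write $\bX_i=\bX_{T_i}$ and $\zeta_i=\sqrt{da_{|T_i|}}\,r_{\btheta}(T_i)$. Let $\bar\sigma=\sqrt{6C_0}\,\sigma$ and $B=\{i:|\zeta_i|>\bar\sigma\}$. We claim that, with probability at least $1-4e^{-L}$,
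\begin{align}\label{eq:good}
\Big\|\frac1N\sum_i\bX_i\bX_i^\top-\bP\Big\|\le\frac16,\qquad
\max_{|I|\le2k}\Big\|\frac1N\sum_{i\in I}\bX_i\bX_i^\top\Big\|\le\frac16,\qquad
|B|\le k .
\end{align}
The first bound is Fact~\ref{fact:cov} applied in $V$, using Lemma~\ref{lem:id} and Equation~\ref{eq:central}.

For the second, take a $1/2$-net of the unit sphere of $V$ with at most $5^d\le5^k$ points. It suffices to have $\sum_{i\in I}\langle\bX_i,\bu\rangle^2\le N/24$ for every net point $\bu$ and every $I$ of size $2k$. By Equation~\ref{eq:central} and Markov's inequality, a given pair $(\bu,I)$ fails with probability at most $2^ke^{-N/768}$. The total failure probability is at most $(eC_0/2)^{2k}10^ke^{-C_0k/768}$, which is below $e^{-k}\le e^{-L}$ for large $C_0$.

For the third, $\E\zeta_i^2\le d\sigma^2/|\mathcal C|\le2\sigma^2$. Hence $\E|B|\le N/(3C_0)=k/3$, and Fact~\ref{fact:chernoff} gives $\Pr(|B|\ge k)\le e^{-k/3}\le e^{-L}$.

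Now assume Equation~\ref{eq:good}. Consider one round, and let $\bDelta$ and $\bDelta'$ be the values of $\btheta-\bbeta$ before and after it. Since $e_i=\zeta_i+\langle\bX_i,\bDelta\rangle$,
\[
\bDelta'=\Big(\bP-\frac1N\sum_{i\notin K\cup B}\bX_i\bX_i^\top\Big)\bDelta
-\frac1N\sum_{i\notin K\cup B}\zeta_i\bX_i
-\frac1N\sum_{i\in B\setminus K}e_i\bX_i .
\]
The first term has norm at most $\|\bDelta\|/3$, because $|K\cup B|\le2k$. The second has norm at most $\sqrt{7/6}\,\bar\sigma$. For the third, note that $|B\setminus K|\le|K\setminus B|$ and that $K$ holds the largest residuals. Therefore
\[
\Big(\sum_{i\in B\setminus K}e_i^2\Big)^{1/2}\le\Big(\sum_{i\in K\setminus B}e_i^2\Big)^{1/2}\le\sqrt N\,\bar\sigma+\sqrt{N/6}\,\|\bDelta\| .
\]
By the second bound in Equation~\ref{eq:good}, the third term has norm at most $\bar\sigma/\sqrt6+\|\bDelta\|/6$. In total, $\|\bDelta'\|\le\frac12\|\bDelta\|+\frac32\bar\sigma$.

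Finally, $g(\{i\})=\theta_i+r_{\btheta}(\{i\})$, so the initial error satisfies
\[
\|\bDelta\|^2\le\sum_{i=1}^nr_{\btheta}(\{i\})^2\le n\sigma^2/a_1=d\sigma^2 .
\]
After $\lceil\log_2n\rceil$ rounds we have $\|\bDelta\|\le\sigma+3\bar\sigma$. Equation~\ref{eq:pyth} gives $\|r_{\bbeta}\|_w\le2\sigma+3\bar\sigma=C_1\sigma$.
\end{proof}

For the next three lemmas, fix the pilot $\bbeta$ and write $\nu=\|r_{\bbeta}\|_w$. If $\nu=0$, then $\bbeta=\btheta$, every $\rho_i$ vanishes, and the output is exact. So assume $\nu>0$. The pairs $(\bxi_i,\rho_i)$ are independent and satisfy
\begin{align}\label{eq:basic}
\|\bxi_i\|^2=1/m_{|S_i|}\le\eta,\qquad\sum_i\E\rho_i^2\le\nu^2 .
\end{align}
Define
\[
W_i(\bu)=\sqrt{L/\eta}\,\langle\bxi_i,\bu\rangle,\qquad
\pi_i=\sup_{\|\bu\|\le1}\E\Big[e^{|W_i(\bu)|}\,\ind[|W_i(\bu)|>1]\Big].
\]

\begin{lemma}[Allocation]\label{lem:alloc}
We have $\sum_i\pi_i\le L$ and $\sum_{s\in\mathcal R}m_s=O((n+L\min\{n,\Lambda\})/\epsilon)$.
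\end{lemma}

\begin{proof}
Consider a sample $i$ of size $s$, and write $W=W_i(\bu)$. If $m_s\ge L/\eta$, then $|W|\le1$ always and $\pi_i=0$. Otherwise the minimum in Equation~\ref{eq:alloc} equals $\Gamma a_s/h_s$, and so
\[
D_s:=\frac{\eta\,m_sh_s}{La_s}\ge\Gamma\ge8 .
\]
Since $D_sW^2=h_s\langle\bx_{S_i},\bu\rangle^2$, Lemma~\ref{lem:tail} gives $\E e^{D_sW^2/4}\le\sqrt2$. When $|W|>1$ we have $|W|\le D_sW^2/8\le D_sW^2/4-D_s/8$. Thus $\pi_i\le\sqrt2e^{-D_s/8}$. The function $De^{-D/8}$ decreases for $D\ge8$, so the samples of size $s$ contribute at most
\[
\sqrt2\,m_se^{-D_s/8}=\frac{\sqrt2La_s}{\eta h_s}D_se^{-D_s/8}\le\frac{\sqrt2La_s}{\eta h_s}\,\Gamma\eta^8 .
\]
On $\mathcal R$ we have $a_s\le2/(\eta n)$, so $\sum_{s\in\mathcal R}a_s/h_s\le3/\eta$. Using $\Gamma\le64/\eta$ and $\eta\le1/4$, we conclude that $\sum_i\pi_i\le272\eta^5L\le L$.

The sample count needs a finer bound on the same sum. For $s\in I_j$ we have $a_s\le2/s\le2^{j+2}/n$ and $h_s\ge j\ln2$. Also $|I_j|\le2^{-j}n$, and $I_j$ meets $\mathcal R$ only if $j\le\log_2\min\{n,1/\eta\}$. By the symmetry between $s$ and $n-s$,
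\[
\sum_{s\in\mathcal R}\frac{a_s}{h_s}\le\frac8{\ln2}\sum_{1\le j\le\log_2\min\{n,1/\eta\}}\frac1j
=O\big(\ln\ln(4\min\{n,1/\epsilon\})\big).
\]
Hence $\sum_{s\in\mathcal R}\min\{1,\Gamma a_s/h_s\}=O(\min\{n,\Lambda\})$, which gives the claim.
\end{proof}

\begin{lemma}[Threshold]\label{lem:threshold}
Let $F(t)=\sum_i\Pr(|\rho_i|>t)$. With probability at least $1-2e^{-L}$, we have $\tau\le\nu/\sqrt L$ and $F(\tau)\le8L$.
\end{lemma}

\begin{proof}
By Equation~\ref{eq:basic}, the expected number of $i$ with $|\rho'_i|>\nu/\sqrt L$ is at most $L$. By Fact~\ref{fact:chernoff}, there are fewer than $3L$ such indices except with probability $e^{-L}$. This gives the first claim.

Let $t_0=\min\{t\ge0:F(t)\le8L\}$, which exists because $F$ is a right-continuous step function that eventually vanishes. If $t_0=0$, the second claim always holds. Otherwise $\sum_i\Pr(|\rho_i'|\ge t_0)\ge8L$. By Fact~\ref{fact:chernoff}, at least $3L$ indices satisfy $|\rho'_i|\ge t_0$ except with probability $e^{-L}$. In that case $\tau\ge t_0$, and so $F(\tau)\le8L$.
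\end{proof}

\begin{lemma}[Correction]\label{lem:correction}
With probability at least $1-4e^{-L}$, we have $\|\bbeta+\sum_i\psi_i\bxi_i-\btheta\|\le13\sqrt\eta\,\nu$.
\end{lemma}

\begin{proof}
Condition on a threshold $\tau$ that satisfies Lemma~\ref{lem:threshold}. This does not change the distribution of the pairs $(\bxi_i,\rho_i)$. We bound three sources of error.

\emph{Omitted sizes.} At most $2\eta n\le4\eta d$ sizes lie outside $\mathcal R$. For a unit vector $\bu$, Lemma~\ref{lem:id} and Cauchy--Schwarz give
\begin{align}\label{eq:err1}
\Big\langle\bu,\btheta-\bbeta-\sum_i\E[\rho_i\bxi_i]\Big\rangle
=\sum_{s\notin\mathcal R}a_s\E_s[\langle\bx_S,\bu\rangle r_{\bbeta}(S)]
\le\nu\Big(\sum_{s\notin\mathcal R}\frac1d\Big)^{1/2}\le2\sqrt\eta\,\nu .
\end{align}

\emph{Clipping bias.} Since $t^2\le e^t$ for $t\ge0$, Lemma~\ref{lem:alloc} implies
\[
\sum_i\E\big[W_i(\bu)^2\,\ind[|\rho_i|>\tau]\big]\le F(\tau)+\sum_i\pi_i\le9L .
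\]
We also have $|\rho_i-\psi_i|\le|\rho_i|\,\ind[|\rho_i|>\tau]$. By Cauchy--Schwarz,
\begin{align}\label{eq:err2}
\Big\langle\bu,\sum_i\E[(\rho_i-\psi_i)\bxi_i]\Big\rangle\le\nu\sqrt{(\eta/L)\cdot9L}=3\sqrt\eta\,\nu .
\end{align}

\emph{Fluctuation.} Put $\bchi_i=\psi_i\bxi_i-\E[\psi_i\bxi_i]$, $\bM_i=\sum_{l\le i}\bchi_l$, and $R=8\sqrt\eta\,\nu$. We show that $\max_i\|\bM_i\|\le R$ except with probability $2e^{-L}$.

The variables $U_i=L\psi_i^2/\nu^2$ lie in $[0,1]$ and satisfy $\sum_i\E U_i\le L$. By Fact~\ref{fact:chernoff}, we have $\sum_i\psi_i^2\le3\nu^2$ except with probability $e^{-L}$. On this event,
\begin{align}\label{eq:quadratic}
\sum_i\|\bchi_i\|^2\le2\eta\sum_i\big(\psi_i^2+\E\psi_i^2\big)\le8\eta\nu^2 .
\end{align}

Next let $\lambda=L/(\sqrt\eta\,\nu)$, fix $\bu$ with $\|\bu\|\le1$, and set $y=\lambda\psi_i\langle\bxi_i,\bu\rangle$. Then $|y|=|W_i(\bu)|\sqrt{U_i}$. If $|W_i(\bu)|\le1$, then $e^y-1-y\le y^2\le U_i$. Otherwise $e^y-1-y\le e^{|y|}\le e^{|W_i(\bu)|}$. Consequently
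\begin{align}\label{eq:mgf}
\ln\E e^{\lambda\langle\bchi_i,\bu\rangle}=\ln\E e^y-\E y\le\E[e^y-1-y]\le\E U_i+\pi_i .
\end{align}

Let $i^*$ be the first index with $\|\bM_i\|>R$, or $\infty$ if there is none. Define $\bu_i=\bM_{i-1}/R$ for $i\le i^*$ and $\bu_i=\mathbf 0$ afterwards. Each $\bu_i$ has norm at most $1$ and is determined by the samples before $i$. Let $H=\sum_i\langle\bchi_i,\bu_i\rangle$. Applying Equation~\ref{eq:mgf} conditionally, one sample at a time, gives $\E e^{\lambda H}\le e^{2L}$. So $H\le3L/\lambda=3\sqrt\eta\,\nu$ except with probability $e^{-L}$. If this bound and Equation~\ref{eq:quadratic} both hold and $i^*$ is finite, then
\[
64\eta\nu^2<\|\bM_{i^*}\|^2=\sum_{i\le i^*}\|\bchi_i\|^2+2RH\le8\eta\nu^2+48\eta\nu^2 ,
\]
which is a contradiction. Thus $\|\sum_i\bchi_i\|\le8\sqrt\eta\,\nu$. Adding Equations~\ref{eq:err1} and~\ref{eq:err2} proves the lemma.
\end{proof}

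\begin{proof}[Proof of Theorem~\ref{thm:main}]
The two stages use independent samples. By Lemmas~\ref{lem:pilot} and~\ref{lem:correction}, with probability at least $1-8e^{-L}\ge1-\delta$,
\[
\|\tilde\bphi-\bphi\|\le13\sqrt\eta\,C_1\sigma=\sqrt\epsilon\,\sigma .
\]
Since $\tilde\bphi-\alpha\one\in V$, Lemma~\ref{lem:id} shows that $\tilde\bphi$ is $\epsilon$-accurate. The algorithm makes at most $2+n+N+2\sum_sm_s$ evaluations. This is within the stated bound by Lemma~\ref{lem:alloc}, because $N=O(n+L)$ and $\Lambda=\Omega(1)$. Drawing a set and computing its residual take $O(n)$ operations. With linear-time selection, each pilot round costs $O(Nn)$ and the correction stage costs $O(mn)$.
\end{proof}

\section{Proof of the Lower Bound}\label{app:lower}

Throughout this section we assume the hypotheses of Theorem~\ref{thm:lower}. They imply $\sqrt n\ge\log_2(1/\epsilon)$, so choosing $\epsilon_0$ small makes $n$ larger than any given constant. Every game below has $v(\emptyset)=v([n])=0$, and hence $g=v$ and $\bphi=\btheta$. By Equation~\ref{eq:pyth} with $\bbeta=\mathbf 0$, we have $\sigma\le\|v\|_w$. We may assume that the estimator never repeats an evaluation. We will use the bound $\binom ns\ge2^{\min\{s,n-s\}}$.

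\begin{lemma}[Dimension Term]\label{lem:dimension}
$m=\Omega(n/\epsilon)$.
\end{lemma}

\begin{proof}
Let $\bbeta$ be a standard Gaussian vector in $V$, and let the $\omega_S$ be independent standard Gaussian scalars. Define $v(S)=\langle\bx_S,\bbeta\rangle+\omega_S/\sqrt{a_s}$ if $s\in\mathcal C$, and $v(S)=0$ otherwise. By Lemma~\ref{lem:id},
\[
\btheta=\kappa\bbeta+\mathbf e,\qquad\text{where }\ \kappa=\frac{|\mathcal C|}{d}\ge\frac12\ \text{ and }\
\mathbf e=\sum_{S:\,s\in\mathcal C}\binom ns^{-1}\omega_S\sqrt{a_s}\,\bx_S .
\]
We have $\E\|\mathbf e\|^2=\sum_{s\in\mathcal C}\binom ns^{-1}\le d\,2^{-n/4}\le\epsilon d$ and $\E\sigma^2\le\E\|v\|_w^2=2|\mathcal C|\le2d$.

By Markov's inequality, each of the following fails with probability at most $1/8$: $\|\mathbf e\|^2\le8\epsilon d$; $\sigma^2\le16d$; the estimator makes at most $8m$ evaluations. With probability at least $1/2$, all three hold and the output is $\epsilon$-accurate. In that case
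\[
\|\tilde\bphi/\kappa-\bbeta\|\le2\big(\sqrt\epsilon\,\sigma+\|\mathbf e\|\big)\le14\sqrt{\epsilon d}.
\]

Now condition on the estimator's random bits and on all the answers it receives. After rescaling, an evaluation of central size reveals the inner product of $\bbeta$ with the unit vector $\sqrt{a_s}\bx_S$, plus fresh standard Gaussian noise. Other evaluations reveal nothing. The choice of coalitions and the decision to stop depend only on the random bits and earlier answers. So the posterior of $\bbeta$ is Gaussian on $V$, with precision matrix $\mathbf I_V+\sum_Sa_s\bx_S\bx_S^\top$, where the sum is over the evaluated central sets.

If there were at most $8m$ evaluations, this matrix has trace at most $d+8m$. By the AM--GM inequality, the posterior density is then at most $((1+8m/d)/(2\pi))^{d/2}$. A ball of radius $R$ in $V$ has volume at most $(2\pi eR^2/d)^{d/2}$. Taking $R=14\sqrt{\epsilon d}$ gives
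\[
\tfrac12\le\big(196e\,\epsilon\,(1+8m/d)\big)^{d/2}.
\]
Since $d\ge2$, we get $1+8m/d\ge1/(392e\epsilon)$. The lemma follows for small $\epsilon_0$.
\end{proof}

For the confidence term, let $q_j$ be the expected number of evaluations with size in $I_j$ that the estimator makes \emph{on the zero game}.

\begin{lemma}[Cost of One Band]\label{lem:band}
Let $j,t\ge1$ be integers with $2^{-j-2}n\ge\max\{t,2\sqrt n\}$ and $2^{-(j+2)t}\ge128\epsilon$. Then
\[
q_j\ge\frac{t\ln(1/\delta)}{512\,\epsilon}.
\]
\end{lemma}

\begin{proof}
Set $p=64\epsilon/t$, and let $T$ be a uniformly random set of $t$ players. A fixed set of size $s\in I_j$ contains $T$ with probability
\[
p_s=\binom st\Big/\binom nt\ge\Big(\frac{s-t}{n}\Big)^t\ge2^{-(j+2)t}\ge2p .
\]
Given $T$, form a family $\mathcal F$ by including each $S\supseteq T$ with $s\in I_j$ independently with probability $p/p_s\le1/2$. Let $v$ be the indicator function of $\mathcal F$.

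\emph{The zero vector is rarely accurate for $v$.} Every $T$ has exactly $p_s\binom ns$ supersets of size $s$. So the number of members of $\mathcal F$ of size $s$ is binomial with mean $p\binom ns$. Call $\mathcal F$ \emph{typical} if this number exceeds half its mean for every $s\in I_j$. These sizes satisfy $4\sqrt n\le s\le n/2$, so
\[
p\binom ns\ge\frac\epsilon n\,2^{4\sqrt n}\ge\frac{2^{3\sqrt n}}{n}\ln(1/\delta).
\]
By Fact~\ref{fact:chernoff} and a union bound over $s$, the family is typical with probability at least $1-\delta$ when $n$ is large.

We have $|I_j|\ge2^{-j-2}n$, and $a_s\ge1/s\ge2^j/n$ on $I_j$. A typical family therefore has $\|v\|_w^2\ge p/8=8\epsilon/t$. Let $\bu=\mathbf z_T/\sqrt t$. Every $S\in\mathcal F$ satisfies $\langle\bx_S,\bu\rangle=\sqrt t\,(1-s/n)\ge\sqrt t/2$. Since $v=v^2$, Equation~\ref{eq:linear} gives $\langle\btheta,\bu\rangle\ge\frac{\sqrt t}2\|v\|_w^2$. Thus
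\[
\|\btheta\|^2\ge\frac t4\|v\|_w^4\ge2\epsilon\|v\|_w^2>\epsilon\sigma^2 ,
\]
and $\mathbf 0$ is not $\epsilon$-accurate. It follows that the estimator returns $\mathbf 0$ on the random game $v$ with probability at most $2\delta$.

\emph{The estimator may miss $\mathcal F$.} Run the estimator on the zero game with the same random bits. Let $Q$ be the collection of sets with size in $I_j$ that it evaluates, and let $\mathcal E$ be the event that it returns $\mathbf 0$. The pair $(Q,\mathcal E)$ is independent of $(T,\mathcal F)$. On the zero game $\sigma=0$, so $\mathbf 0$ is the only accurate output and $\Pr(\mathcal E)\ge1/2$. In particular, $\E[\,|Q|\mid\mathcal E\,]\le2q_j$.

If $\mathcal E$ holds and $Q\cap\mathcal F=\emptyset$, then the two runs coincide and the estimator returns $\mathbf 0$ on $v$. By the inequality $1-x\ge e^{-2x}$ on $[0,1/2]$, followed by Jensen's inequality,
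\[
\Pr(Q\cap\mathcal F=\emptyset\mid\mathcal E)
\ge\E\bigg[\exp\Big(-2\sum_{S\in Q}\frac{p}{p_s}\ind[T\subseteq S]\Big)\,\bigg|\,\mathcal E\bigg]
\ge e^{-2p\,\E[\,|Q|\mid\mathcal E\,]}\ge e^{-4pq_j}.
\]
Hence $\frac12e^{-4pq_j}\le2\delta$. Since $\delta\le1/16$, we get $q_j\ge\ln(1/(4\delta))/(4p)\ge\ln(1/\delta)/(8p)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\ell=\log_2(1/\epsilon)\le\sqrt n$ and $J=\lfloor\frac18\log_2\min\{n,1/\epsilon\}\rfloor$. For $1\le j\le J$, put $t_j=\lfloor\ell/(6j)\rfloor$. Since $j\le\ell/8$, we have $t_j\ge1$ and $t_j\ge\ell/(12j)$. For small $\epsilon_0$,
\[
2^{-j-2}n\ge n^{7/8}/4\ge2\sqrt n\ge t_j
\qquad\text{and}\qquad
2^{-(j+2)t_j}\ge2^{-3jt_j}\ge\sqrt\epsilon\ge128\epsilon .
\]
So Lemma~\ref{lem:band} applies to each pair $(j,t_j)$. The bands are disjoint and all the $q_j$ refer to the same game, so
\[
m\ge\sum_{j=1}^Jq_j\ge\frac{\ell\ln(1/\delta)}{6144\,\epsilon}\sum_{j=1}^J\frac1j
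=\Omega\Big(\frac{\Lambda\log(1/\delta)}\epsilon\Big).
\]
Averaging this bound with Lemma~\ref{lem:dimension} completes the proof.
\end{proof}

\section{Proofs for Leverage SHAP}\label{app:leverage}

We first recall the algorithm of \citet{mw}. If $m\ge2^n$, it evaluates every coalition and is exact. Otherwise it chooses $q$ so that $\sum_s\min\{\binom ns,q\}=m-2$, and it keeps each unordered pair $\{S,\bar S\}$ independently with probability $p_s=\min\{1,q/\binom ns\}$. It returns $\tilde\btheta+\alpha\one$, where $\tilde\btheta$ minimizes $\sum_{S\text{ kept}}w(s)\,r_{\bbeta}(S)^2/p_s$ over $\bbeta\in V$.

\begin{proof}[Proof of Theorem~\ref{thm:leverage}]
Assume $m<2^n$ and let $M=qd\ge m-2$. For a scalar or vector function $f$, define
\[
\bar\E f=\frac1d\sum_s\E_sf(S),\qquad
\hat\E f=\frac1d\sum_{S\text{ kept}}\frac{f(S)}{p_s\binom ns}.
\]
Then $\hat\E f$ is unbiased for $\bar\E f$. Only pairs with $p_s<1$ contribute to its variance, and their terms have coefficient $1/M$. By independence,
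\begin{align}\label{eq:variance}
\E\|\hat\E f-\bar\E f\|^2\le\frac1{M^2}\sum_{\{S,\bar S\}:\,p_s<1}p_s\|f(S)+f(\bar S)\|^2\le\frac2M\,\bar\E\|f\|^2 .
\end{align}
With $\zeta_S=\sqrt{da_s}\,r_{\btheta}(S)$, the normal equations of the sampled problem are
\begin{align}\label{eq:normal}
\hat\E[\bX_S\bX_S^\top]\,(\tilde\btheta-\btheta)=\hat\E[\zeta_S\bX_S].
\end{align}

We bound the matrix on the left from below. For $s\in\mathcal C$ and a unit vector $\bu\in V$, the variable $W=\langle\bX_S,\bu\rangle$ has $\E_sW^2=1$, and Equation~\ref{eq:central} gives $\E_sW^4=O(1)$. H\"older's inequality gives $\E_s|W|\ge(\E_sW^2)^{3/2}/(\E_sW^4)^{1/2}$. At least half of the sizes are central, so $\bar\E|\langle\bX_S,\bu\rangle|\ge c_0$ for an absolute constant $c_0>0$.

Let $G$ be the supremum of $\big|(\hat\E-\bar\E)|\langle\bX_S,\bu\rangle|\big|$ over unit vectors $\bu\in V$. Index the pairs with $p_s<1$ by $b$. Let $\iota_b$ indicate that pair $b$ is kept, and let $\bX_b$ be the vector of one of its two sets. Since $\bX_{\bar S}=-\bX_S$,
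\[
G=\frac2M\sup_{\bu}\Big|\sum_b(\iota_b-\E\iota_b)\,|\langle\bX_b,\bu\rangle|\Big| .
\]
Symmetrization replaces $\iota_b-\E\iota_b$ by $\varepsilon_b\iota_b$, where the $\varepsilon_b$ are independent uniform signs. The contraction principle then removes the inner absolute value. Each step costs at most a factor of $2$ in the $L^2$ norm of the supremum \citep[Lemma 6.3 and Theorem 4.12]{lt}. Using $\|\bX_b\|^2=d$ and $\sum_b\E\iota_b\le M/2$, we get
\[
\E G^2\le\frac{64}{M^2}\,\E\Big\|\sum_b\varepsilon_b\iota_b\bX_b\Big\|^2\le\frac{32d}M .
\]
Apply Markov's inequality to this bound and to Equation~\ref{eq:variance} with $f=1$. Except with probability $O(d/M)$, we have $G\le c_0/2$ and $\hat\E1\le2$. By Cauchy--Schwarz, every unit $\bu\in V$ then satisfies
\[
\hat\E\langle\bX_S,\bu\rangle^2\ge\big(\hat\E|\langle\bX_S,\bu\rangle|\big)^2\big/\,\hat\E1\ge c_0^2/8=:c_1 .
\]

For the right side of Equation~\ref{eq:normal}, Lemma~\ref{lem:id} gives $\bar\E[\zeta_S\bX_S]=\mathbf 0$ and $\bar\E\|\zeta_S\bX_S\|^2=d\sigma^2$. By Equation~\ref{eq:variance} and Markov's inequality, $\|\hat\E[\zeta_S\bX_S]\|^2\le c_1^2\epsilon\sigma^2$ except with probability $O(d/(\epsilon M))$. When all these events hold, Equation~\ref{eq:normal} yields $\|\tilde\btheta-\btheta\|^2\le\epsilon\sigma^2$. For large $C$, the total failure probability is at most $\delta$.
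\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:uniform}]
Choose $j$ with $128\epsilon\le2^{-j-2}<256\epsilon$. For small $\epsilon_0$ we have $j\ge2$. Since $\epsilon\ge n^{-1/2}$, Lemma~\ref{lem:band} applies with $t=1$ and gives $q_j\ge\ln(1/\delta)/(512\epsilon)$.

Leverage SHAP samples $\min\{\binom ns,q\}$ sets of size $s$ in expectation. For $s\le n/4$, this is no more than the corresponding number for any central size, so it is at most $m/|\mathcal C|\le4m/n$. Therefore $q_j\le4m|I_j|/n\le4096\,\epsilon m$. Comparing the two bounds gives $m\ge\ln(1/\delta)/(2^{21}\epsilon^2)$.
\end{proof}

\end{document}
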